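# Can an encoder within reach fit the noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauschultz et al. proposed to trust an autoencoder's representation of an observation when the reconstruction error is below the pointwise normal reach of the decoder's manifold. The known guarantee of this test, a unique projection, holds almost everywhere without it. We prove that the test certifies much more: with high probability, no reconstruction that passes it has fitted the noise. This holds for every $d$-dimensional manifold, every signal and every Gaussian noise covariance, with no bound on ambient dimension, volume, global reach or noise level. The test can be relaxed by any factor below $\sqrt2$, and by none above. It follows that the reach-regularized loss bounds the denoising risk of autoencoders of unlimited capacity. We also determine, up to constants, how much can be compressed within reach. On Gaussian data no autoencoder within reach does substantially better than PCA with $O(d)$ components, while in high dimension every distribution can be compressed within reach by a constant factor, with arbitrarily small error.

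## 1 Encoders as denoisers

A learned representation should describe the object that was measured, and not the accidents of the measurement. Suppose that we observe
$$X=y+\xi\in\mathbb R^D,$$
where $y$ is a signal and $\xi$ is noise. An *autoencoder* passes $X$ through an encoder $g:\mathbb R^D\to\mathbb R^d$ and a decoder $f:\mathbb R^d\to\mathbb R^D$. It returns a point $p=f(g(X))$ on the manifold $\mathcal M=f(\mathbb R^d)$, with squared reconstruction error
$$|X-p|^2=|\xi|^2+|p-y|^2-2\langle \xi,p-y\rangle. \tag{1}$$
This error can be lowered by moving $p$ towards the signal, or by correlating $p$ with the noise. A small latent dimension does not prevent the latter, since even a curve can pass close to every point of a large ball.

Hauschultz et al. (2022) suggested a geometric way to decide which representations to trust. They attach to each $p\in\mathcal M$ a *pointwise normal reach* $r_N(p)$, and test whether $|X-p|<r_N(p)$. Almost no validation image passed the test in their CelebA model, and they introduced a regularizer that encourages the data to pass.

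**But what does the test certify?** Its original justification is that the nearest point on $\mathcal M$ is then unique. However, almost every point of $\mathbb R^D$ has a unique nearest point on any closed set (see Hansen and Sokol, 2014, Theorem 1). The classical stability theory of Federer (1959) applies to perturbations shorter than the reach, and bounds their effect by a multiple of their length. Noise of standard deviation $\sigma$ per coordinate has length about $\sigma\sqrt D$. This may far exceed the reach, and the test is not told $\sigma$.

**In this paper** we show that the test controls the last term of (1) nearly as well as if $\mathcal M$ were a $d$-dimensional plane (Theorem 2.2). We draw three conclusions.

- A projection that passes the test is nearly as close to the signal as the manifold allows, up to $O(\sigma\sqrt d)$. Repeated measurements that pass with a margin agree to the same accuracy (Corollaries 2.8 and 2.9).
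- With a large enough weight, the reach regularizer turns the population reconstruction loss into a bound on the denoising risk (Theorem 2.10).
- The number of Gaussian directions that $d$ latent coordinates can capture within reach is at most $Cd$ and, for large $d$, at least $(1+c)d$ (Theorems 2.11 and 2.12).

## 2 Reach and reliability of representation

### 2.1 Defining the test

Let $\mathcal M\subset\mathbb R^D$ be a $C^1$ submanifold of dimension $d\ge1$, not necessarily closed or connected. Write $P_p$ and $P_p^\perp$ for the orthogonal projections onto its tangent and normal spaces at $p$. The pointwise normal reach is
$$r_N(p)=\inf_{q\in\mathcal M}\frac{|q-p|^2}{2|P_p^\perp(q-p)|},$$
where a vanishing denominator gives $\infty$. With $\mathcal M_\tau=\{p\in\mathcal M:r_N(p)\ge\tau\}$, we have
$$2\tau\,|P_p^\perp(q-p)|\le|q-p|^2\qquad(p\in\mathcal M_\tau,\ q\in\mathcal M). \tag{2}$$
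Equivalently, for every unit normal $n$ at $p$, the open ball of radius $\tau$ around $p+\tau n$ misses $\mathcal M$.

The residual of a learned encoder need not be normal to $\mathcal M$. We measure it in the norm
$$\|v\|_p^2=|P_p^\perp v|^2+2|P_pv|^2,\qquad\text{so that}\quad |v|\le\|v\|_p\le\sqrt2|v|.$$

**Definition 2.1.** A point $x$ is *within $\kappa$-reach of* $p\in\mathcal M$ if $\|x-p\|_p<\kappa\, r_N(p)$.

For a nearest point $p$ and $\kappa=1$, this is exactly the test of Hauschultz et al. For an arbitrary encoder, their test with any margin, $|x-p|<\theta r_N(p)$ with $\theta<1$, implies ours with $\kappa=\sqrt2\theta<\sqrt2$.

We call a centered random vector $\xi$ *$\sigma$-concentrated* if
$$\mathbb P\big(|\varphi(\xi)-\mathbb E\varphi(\xi)|\ge u\big)\le2e^{-u^2/2\sigma^2}$$
for every 1-Lipschitz $\varphi$ and every $u>0$. By Gaussian concentration, this holds for all centered $\sigma$-Lipschitz images of a standard Gaussian vector. In particular it holds for $\xi\sim\mathcal N(0,\Sigma)$ with operator norm $\|\Sigma\|\le\sigma^2$. In that case we also have
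$$\mathbb E\big(|\xi|-\sqrt{\operatorname{tr}\Sigma}\big)^2\le\frac{\operatorname{Var}|\xi|^2}{\operatorname{tr}\Sigma}=\frac{2\operatorname{tr}\Sigma^2}{\operatorname{tr}\Sigma}\le2\sigma^2. \tag{3}$$

**Theorem 2.2.** *For $0<\kappa<\sqrt2$ and $0<\varepsilon\le1/2$ there is $C=C(\kappa,\varepsilon)$ with the following property. Fix $\mathcal M$, points $y,q\in\mathbb R^D$ and $t\ge1$, and let $X=y+\xi$.*

*(a) Let $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$. With probability at least $1-e^{-t}$, every $p\in\mathcal M$ such that $X$ is within $\kappa$-reach of $p$ satisfies*
$$|\langle\xi,p-q\rangle|\le\varepsilon|p-q|^2+C\sigma^2(d+t). \tag{4}$$

*(b) If $\xi$ is only $\sigma$-concentrated, the same holds for those $p$ that also satisfy $r_N(p)\ge C\sigma\sqrt{d+t}$.*

The bound is simultaneous over $p$, so it covers every encoder. By conditioning, $\mathcal M$, $y$ and $q$ may be random if they are jointly independent of $\xi$. The theorem therefore applies to held-out data, however the model was trained.

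We prove (b) in Sections 2.2 and 2.3, and deduce (a) in Section 2.4. Throughout, $t\ge1$ and $k=d+t$. The constants $C,c>0$ depend only on $\kappa$ and $\varepsilon$, and may change from line to line. Balls $B(x,\rho)$ are closed. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$.

### 2.2 How much of a manifold can reach one point?

The central object is the set
$$S_\kappa(x,\tau)=\{p\in\mathcal M_\tau:\|x-p\|_p<\kappa\tau\}$$
of reconstructions of $x$ that pass the test at scale $\tau$. Its small pieces are nearly flat.

**Lemma 2.3.** *If $p\in\mathcal M_\tau$ and $\rho\le\tau/4$, every $(\rho/2)$-separated subset of $\mathcal M\cap B(p,\rho)$ has at most $9^d$ points.*

*Proof.* By (2), the normal components of the points relative to $p$ have length at most $\rho/8$. Their tangential components are therefore $(\rho/4)$-separated in a $d$-dimensional ball of radius $\rho$. Comparing volumes gives the bound. ∎

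The difficulty is that many distant sheets of $\mathcal M$, with unrelated tangent spaces, could surround $x$. The next lemma bounds their number independently of $D$.

**Lemma 2.4.** *Let $\theta=\kappa/\sqrt2<1$ and $\beta=5000\,d/(1-\theta)^2$. Every $(\tau/8)$-separated subset of $S_\kappa(x,\tau)$ has fewer than $2e^\beta$ points.*

*Proof.* Normalize to $x=0$ and $\tau=1$. Suppose that $p_1,\dots,p_n$ is such a subset with $n\ge2e^\beta$. Let $z$ maximize
$$\Psi(z)=\sum_i e^{-\beta|p_i-z|^2/2}.$$
Since $|p_i|^2\le2$, we have $\Psi(z)\ge\Psi(0)\ge2$. Draw $I$ and $J$ independently from the probabilities $e^{-\beta|p_i-z|^2/2}/\Psi(z)$, each of which is at most $1/2$. Put
$$w=p_I-z,\qquad w'=p_J-z,\qquad P=P_{p_I},\qquad V^2=\mathbb E\big(|w|^2+|P^\perp w|^2\big).$$

At $z$ the gradient of $\Psi$ vanishes and its Hessian is negative semidefinite. These two conditions read
$$\mathbb Ew=0,\qquad\mathbb E\,ww^\top\preceq\beta^{-1}\mathrm{Id}.$$
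Hence $|z|^2+\mathbb E|w|^2=\mathbb E|p_I|^2\le2$, and
$$\|\langle w,z\rangle\|_{L^2}\le\sqrt{2/\beta},\qquad\|\langle w,w'\rangle\|_{L^2}\le\sqrt{2/\beta},\qquad\mathbb E|Pw'|^2\le d/\beta.$$

We first use that $p_I$ passes the test. By Cauchy–Schwarz,
$$\langle w,p_I\rangle\le\|p_I\|_{p_I}\big(\tfrac12|Pw|^2+|P^\perp w|^2\big)^{1/2}\le\theta\big(|w|^2+|P^\perp w|^2\big)^{1/2}.$$
As $|w|^2=\langle w,p_I\rangle-\langle w,z\rangle$, this gives $\big\||w|^2\big\|_{L^2}\le\theta V+\sqrt{2/\beta}$.

Next, (2) gives $|P^\perp(w'-w)|\le\frac12|w|^2+\frac12|w'|^2-\langle w,w'\rangle$. Therefore
$$\big\|P^\perp(w'-w)\big\|_{L^2}\le\theta V+2\sqrt{2/\beta}.$$
On the other hand, $w'$ is centered and independent of $I$, so
$$\mathbb E|P^\perp(w'-w)|^2=\mathbb E|P^\perp w'|^2+\mathbb E|P^\perp w|^2\ge V^2-d/\beta.$$
Together these yield $(1-\theta)V\le4\sqrt{d/\beta}$, that is, $V\le4/\sqrt{5000}<1/16$. But separation gives
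$$2V^2\ge\mathbb E|w-w'|^2\ge\mathbb P(I\ne J)/64\ge1/128,$$
so $V\ge1/16$, a contradiction. ∎

### 2.3 Concentration selects one part of the manifold

Lemma 2.4 says that $S_\kappa(X,\tau)$ is small. We now show that it lies in a small set that does not depend on the realization of the noise. Call a set $G$ *$m$-doubling* if, for all $p\in G$ and $\rho>0$, every $(\rho/2)$-separated subset of $G\cap B(p,\rho)$ has at most $m$ points.

**Lemma 2.5.** *Let $\kappa<\sqrt2$ and let $\xi$ be $\sigma$-concentrated. For each $\tau>0$ there is a deterministic $e^{Cd}$-doubling set $G$ such that $S_\kappa(X,\tau)\subset G$ with probability at least $1-\exp(Cd-c\tau^2/\sigma^2)$.*

*Proof.* Let $\{c_i\}$ be a maximal $(\tau/8)$-separated subset of $\mathcal M_\tau$. The countably many cells $Q_i=\mathcal M_\tau\cap B(c_i,\tau/8)$ cover $\mathcal M_\tau$. With $\kappa'=(\kappa+\sqrt2)/2$, define the open sets
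$$U_i=\{x:S_\kappa(x,\tau)\cap Q_i\ne\emptyset\},\qquad V_i=\{x:S_{\kappa'}(x,\tau)\cap Q_i\neq\emptyset\}.$$
Every point at distance less than $\delta=(\kappa'-\kappa)\tau/\sqrt2$ from $U_i$ lies in $V_i$.

Fix $x$ and a maximal $(\tau/8)$-separated subset of $S_{\kappa'}(x,\tau)$. If $x\in V_i$, then $c_i$ is within $\tau/4$ of this subset. By Lemmas 2.3 and 2.4, $x$ thus belongs to at most $m=e^{Cd}$ of the sets $V_i$. If $\mu$ is the law of $X$, it follows that $\sum_i\mu(V_i)\le m$.

At most $4m$ indices have $\mu(V_i)>1/4$. Let $G$ be the union of their cells. This set is $4m9^d$-doubling. Indeed, Lemma 2.3 applies directly when $\rho\le\tau/4$. When $\rho>\tau/4$, it shows that each cell holds at most $9^d$ points of a $(\rho/2)$-separated set.

Go through the remaining indices in order, closing a group whenever its sum of $\mu(V_i)$ exceeds $1/4$. This gives at most $4m+1$ groups, each with sum at most $1/2$. Consider one group, and let $U$ be the union of its sets $U_i$. The 1-Lipschitz function $\varphi=\min(\operatorname{dist}(\cdot,U),\delta)$ vanishes on $U$ and equals $\delta$ with probability at least $1/2$. If $\mathbb E\varphi(X)\ge\delta/2$, concentration gives $\mu(U)\le2e^{-\delta^2/8\sigma^2}$. Otherwise it gives $1/2\le2e^{-\delta^2/8\sigma^2}$. In both cases
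$$\mu(U)\le4e^{-\delta^2/8\sigma^2}.$$
If $X$ avoids these sets for all groups, then $S_\kappa(X,\tau)\subset G$. A union bound completes the proof. ∎

On a doubling set, the noise is controlled by standard chaining. The proof is in Appendix A.1.

**Lemma 2.6.** *Let $G$ be $m$-doubling, let $\xi$ be $\sigma$-concentrated, and fix $q\in\mathbb R^D$ and $u\ge1$. With probability at least $1-e^{-u}$, every $p\in G$ satisfies*
$$|\langle\xi,p-q\rangle|\le\varepsilon|p-q|^2+C\sigma^2(\log m+u).$$

*Proof of Theorem 2.2(b).* Let $\kappa'=(\kappa+\sqrt2)/2$ and $\alpha=\kappa'/\kappa>1$. For $j\ge0$, put $\tau_j=\alpha^jA\sigma\sqrt k$, where $A\ge1$ is a large constant. Let $G_j$ be the set given by Lemma 2.5 for $\kappa'$ and $\tau_j$. Let $J\ge0$ be the least index with
$$\kappa'\tau_J>\sqrt2\big(|y-q|+(1+1/\varepsilon)(\mathbb E|\xi|+\tau_0)\big).$$
Consider the following three events.

1. $\big||\xi|-\mathbb E|\xi|\big|\le\tau_0$.
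2. $S_{\kappa'}(X,\tau_j)\subset G_j$ for all $j\geq 0$.
3. For all $j\le J$, $p\in G_j$ and $v\in\{y,q\}$,
$$|\langle\xi,p-v\rangle|\le\varepsilon|p-v|^2+C\sigma^2(k+J-j). \tag{5}$$

The first fails with probability at most $2e^{-A^2k/2}$, and the second with probability at most $\sum_j\exp(Cd-cA^2\alpha^{2j}k)$. By Lemma 2.6 with $u=t+3+J-j$, the third fails with probability at most $e^{-t}/3$. For large $A$, all three thus hold with probability at least $1-e^{-t}$. Assume that they do.

Let $X$ be within $\kappa$-reach of $p$, with $r_N(p)\ge\tau_0$. If $|\xi|\le\varepsilon|p-q|$, then (4) follows from Cauchy–Schwarz. Otherwise,
$$\big||X-p|-|y-q|\big|\le(1+1/\varepsilon)|\xi|. \tag{6}$$
Let $j\ge0$ be least with $\|X-p\|_p<\kappa'\tau_j$. By (6) and the first event, $j\le J$. If $j\ge1$, minimality gives $\kappa r_N(p)>\kappa'\tau_{j-1}=\kappa\tau_j$. So in all cases $p\in S_{\kappa'}(X,\tau_j)\subset G_j$. By (5), it remains to bound $J-j$ by a constant.

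Insert (5) with $v=y$ into (1). Since $\varepsilon\le1/2$ and $\sigma^2k\le\tau_j^2$,
$$|\xi|^2\le|X-p|^2+C\sigma^2(k+J-j)\le C\tau_j^2(1+J-j).$$
By (6), a bound of the same form holds for $|y-q|^2$. The minimality of $J$ and the first event give $\tau_J\le C(|y-q|+|\xi|+\tau_0)$. Hence $\alpha^{2(J-j)}\le C(1+J-j)$, which bounds $J-j$. ∎

### 2.4 Gaussian noise avoids the small scales

A manifold can have structure at infinitely many small scales, so a plain union bound over them fails. We instead charge each scale to a different range of distances from $\mathcal M$, by refreshing a small part of the noise.

**Lemma 2.7.** *For $\kappa<\sqrt2$ and $\Gamma\ge1$ there is $A=A(\kappa,\Gamma)$ with the following property. Let $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$, and suppose that $L=\sqrt{\operatorname{tr}\Sigma}\ge A\sigma\sqrt k$. With probability at least $1-e^{-t}$, $X$ is not within $\kappa$-reach of any $p$ with $r_N(p)<\Gamma\sigma\sqrt k$.*

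*Proof.* Keep $\kappa'$ and $\alpha$ as above, and put $\theta=\kappa'/\sqrt2$. For $j\ge1$, let $\tau_j=\alpha^{-j}\Gamma\sigma\sqrt k$. If $X$ is within $\kappa$-reach of $p$ and $\tau_j\le r_N(p)<\alpha\tau_j$, then $p\in S_{\kappa'}(X,\tau_j)$. Define events $H_j$ and sets $E_j$ by
$$H_j=\{S_{\kappa'}(X,\tau_j)\ne\emptyset,\ |\xi|\le2L\},\qquad E_j=\{x:\tfrac{1-\theta}2\tau_j\le\operatorname{dist}(x,\mathcal M)\le2\tau_j\}.$$
No point lies in more than $N=N(\kappa)$ of the sets $E_j$. With $u=t+\log(4N)$, we will show that
$$\mathbb P(H_j)\le2e^{-u}\,\mathbb P(X\in E_j). \tag{7}$$
These bounds sum to at most $e^{-t}/2$. For large $A$, also $\mathbb P(|\xi|>2L)\le2e^{-A^2k/2}\le e^{-t}/2$. So (7) proves the lemma.

Fix $j$, and write $\tau=\tau_j$ and $s=\tau/L\le\Gamma/A<1$. Note that $s\sigma\sqrt k\le\tau/A$. For an independent copy $\zeta$ of $\xi$, let
$$\xi'=\sqrt{1-s^2}\,\xi+s\zeta,\qquad X'=y+\xi',\qquad y'=y+\sqrt{1-s^2}\,\xi'.$$
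Then $X'$ has the law of $X$, and $X-y'\sim\mathcal N(0,s^2\Sigma)$ is independent of $\xi'$. Let $F$ be the event that some $p\in S_{\kappa'}(X,\tau)$ satisfies
$$\langle X-y',p-y'\rangle-\tfrac16|p-y'|^2>\tfrac14\tau^2.$$
This is an open condition on $(X,y')$. We estimate $\mathbb P(F,\,X'\in E_j)$ in two ways.

*Conditioning on $\xi'$.* Apply Theorem 2.2(b) with parameters $\kappa'$, $1/6$ and $u$, with noise level $s\sigma$, and with $y'$ in place of both $y$ and $q$. For large $A$, the required lower bound on $r_N$ is below $\tau$, and the last term of (4) is below $\tau^2/4$. Thus $\mathbb P(F\mid\xi')\le e^{-u}$, and
$$\mathbb P(F,\,X'\in E_j)\le e^{-u}\,\mathbb P(X\in E_j). \tag{8}$$

*Conditioning on $\xi$.* Fix a value of $\xi$ for which $H_j$ holds. Pick $p\in S_{\kappa'}(X,\tau)$ and let $w=X-p$. Let $W$ be the span of $w$ and the tangent space at $p$, so that $\dim W\le k$. By (3), the variable
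$$2|P_W\,s\zeta|+\big||s\zeta|-\tau\big|$$
has mean at most $3\tau/A$. With probability at least $1/2$ it is therefore at most $6\tau/A$. In that case there is a unit vector $n\perp W$ with $|s\zeta-\tau n|\le6\tau/A$. Moreover,
$$|X'-X-s\zeta|\le s^2|\xi|\le2s\tau,\qquad|y'-X'|\le s^2|\xi'|\le4s\tau.$$
So $X'$ and $y'$ are both within $\gamma\tau$ of $z=X+\tau n$, where $\gamma=6(1+\Gamma)/A$.

The vector $v=P_p^\perp w+\tau n$ is normal at $p$. With $b=|P_p^\perp w|<\sqrt2\tau$, it satisfies $0\le|v|-\tau\le b^2/2\tau\le b/\sqrt2$. Consequently,
$$\Big|z-\Big(p+\tau\frac v{|v|}\Big)\Big|^2=|P_pw|^2+(|v|-\tau)^2\le\tfrac12\|w\|_p^2<\theta^2\tau^2.$$
The open ball of radius $\tau$ around $p+\tau v/|v|$ misses $\mathcal M$. Hence
$$(1-\theta)\tau\le\operatorname{dist}(z,\mathcal M)\le|z-p|\le\sqrt3\tau.$$
We also have
$$\langle X-z,p-z\rangle-\tfrac16|p-z|^2=\tau^2-\tfrac16(|w|^2+\tau^2)\ge\tfrac12\tau^2,$$
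and for $\gamma\le1$, replacing $z$ by $y'$ changes the left side by at most $5\gamma\tau^2$. Choose $A$ so large that $\gamma<\min\{1/20,(1-\theta)/2\}$. Then $F$ holds and $X'\in E_j$.

Integrating over $\xi$ gives $\mathbb P(F,\,X'\in E_j)\ge\mathbb P(H_j)/2$. Together with (8), this proves (7). ∎

*Proof of Theorem 2.2(a).* Replace $t$ by $t+1$, so that we may discard two events of probability $e^{-t}$. Take $\Gamma$ to be the constant of part (b), and $A$ from Lemma 2.7. If $\operatorname{tr}\Sigma\ge A^2\sigma^2k$, that lemma excludes the points $p$ which part (b) does not cover. Otherwise, concentration gives $|\xi|^2\le C\sigma^2k$ with probability at least $1-e^{-t}$. Then (4) follows from $|\langle\xi,p-q\rangle|\le\varepsilon|p-q|^2+|\xi|^2/4\varepsilon$. ∎

### 2.5 Is a point within reach trustworthy?

From here on the noise is Gaussian with $\|\Sigma\|\le\sigma^2$, unless stated otherwise. Within reach, the reconstruction error obeys an approximate Pythagorean theorem.

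**Corollary 2.8.** *Let $\kappa<\sqrt2$ and $0<\varepsilon\le1$. With probability at least $1-e^{-t}$, whenever $X$ is within $\kappa$-reach of $p$,*
$$\Big||X-p|^2-|\xi|^2-|p-y|^2\Big|\le\varepsilon|p-y|^2+C\sigma^2(d+t).$$
*If $p$ is also a nearest point to $X$, then*
$$|p-y|^2\le(1+\varepsilon)\operatorname{dist}(y,\mathcal M)^2+C\sigma^2(d+t).$$

*Proof.* Apply Theorem 2.2(a) with $q=y$ and parameters $\varepsilon/6$ and $t+1$. By (1), this gives the first claim with $\varepsilon/3$ in place of $\varepsilon$. Let $y^*$ be a nearest point to $y$ in the closure of $\mathcal M$. Outside an event of probability $e^{-t-1}$, the Gaussian tail bound gives $2|\langle\xi,y^*-y\rangle|\le\frac\varepsilon3|y^*-y|^2+C\sigma^2t$. If $|X-p|\le|X-y^*|$, it follows that
$$(1-\tfrac\varepsilon3)|p-y|^2\le(1+\tfrac\varepsilon3)|y^*-y|^2+C\sigma^2k,$$
which implies the second claim. ∎

In particular, with high probability a reconstruction whose squared error is below $|\xi|^2-C\sigma^2k$ is out of reach. The order $\sigma^2d$ cannot be improved, as projecting isotropic noise onto a $d$-dimensional plane shows.

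The test also certifies a form of uniqueness that is not automatic. Measuring the same object again gives nearly the same reconstruction, even if the object is far from the manifold.

**Corollary 2.9.** *Let $\kappa<1$, and let $X=y+\xi$ and $X'=y+\xi'$ be independent observations of $y$. With probability at least $1-e^{-t}$, if $X$ and $X'$ are within $\kappa$-reach of their respective nearest points $p$ and $p'$, then*
$$|p-p'|^2\le C\sigma^2(d+t).$$

*Proof.* The residual $X-p$ is normal, so (2) gives $\langle X-p,p'-p\rangle\le\frac\kappa2|p-p'|^2$. As in Federer (1959, Theorem 4.8), adding the symmetric inequality yields
$$(1-\kappa)|p-p'|^2\le\langle X-X',p-p'\rangle=\langle\xi,p-p'\rangle+\langle\xi',p'-p\rangle.$$
In particular, the nearest point is a Lipschitz function of the observation wherever the test is passed. Condition on $X'$, and apply Theorem 2.2(a) with $q=p'$ and parameters $(1-\kappa)/4$ and $t+1$. This bounds the first term on the right by $\frac{1-\kappa}4|p-p'|^2+C\sigma^2k$. The second term is bounded in the same way. ∎

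### 2.6 What the reach regularizer minimizes

Let $X=Y+\xi$, where $Y$ is any random signal independent of $\xi$. In this section an autoencoder is any $d$-dimensional manifold $\mathcal M$ together with a Borel map $x\mapsto\hat x\in\mathcal M$. With $\operatorname{Softplus}(u)=\log(1+e^u)$, consider
$$\mathcal L_\lambda=\mathbb E\Big[|X-\hat X|^2+\lambda\operatorname{Softplus}\big(\|X-\hat X\|_{\hat X}-r_N(\hat X)\big)\Big].$$
For projections, this is the population version of the loss of Hauschultz et al., with the exact $r_N$. When $\lambda=0$ its infimum is zero, and is approached by copying the noise.

**Theorem 2.10.** *There is an absolute constant $C$ such that, for $\lambda\ge6\operatorname{tr}\Sigma$, every autoencoder satisfies*
$$\mathbb E|\hat X-Y|^2\le2(\mathcal L_\lambda-\operatorname{tr}\Sigma)+C\sigma^2d.$$

*Proof.* Let $v=\hat X-Y$, and let $H$ be the event that $X$ is within 1-reach of $\hat X$. Put $Z=\mathbf 1_H(\langle\xi,v\rangle-\frac14|v|^2)_+$. Integrating the tail bound of Theorem 2.2(a) gives $\mathbb EZ\le C\sigma^2d$. On $H$, equation (1) gives
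$$|X-\hat X|^2-|\xi|^2\ge\tfrac12|v|^2-2Z.$$
Outside $H$, we use $\langle\xi,v\rangle\le\frac14|v|^2+|\xi|^2$ to obtain
$$|X-\hat X|^2-|\xi|^2\ge\tfrac12|v|^2-4\operatorname{tr}\Sigma-4\big(|\xi|-\sqrt{\operatorname{tr}\Sigma}\big)^2.$$
There the penalty is at least $\lambda\log2\ge4\operatorname{tr}\Sigma$. Adding the penalty and taking expectations with (3) gives
$$\mathcal L_\lambda-\operatorname{tr}\Sigma\ge\tfrac12\mathbb E|v|^2-2\mathbb EZ-8\sigma^2.\qquad∎$$

If $X$ has finite variance, the weight $\lambda=6\operatorname{tr}\operatorname{Cov}(X)$ is always admissible. Neither clean data nor the noise covariance is needed to choose it.

Suppose, for instance, that $Y$ lies on a closed $d$-dimensional manifold on which $r_N\ge\sqrt{\operatorname{tr}\Sigma}+\sigma^2/2+\log(\lambda/\sigma^2)$. The projection onto that manifold has error at most $|\xi|$. Since $\operatorname{Softplus}(u)\le e^u$, and Gaussian concentration gives $\mathbb Ee^{|\xi|}\le e^{\sqrt{\operatorname{tr}\Sigma}+\sigma^2/2}$, its loss is at most $\operatorname{tr}\Sigma+\sigma^2$. *Every* autoencoder with no larger loss then has risk $O(\sigma^2d)$. This is the order attainable for a known plane, although the competing decoders have unlimited capacity.

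### 2.7 How much can be compressed within reach?

Theorem 2.2 applies to any independent Gaussian component of the data, whether or not we regard it as noise. This limits what an autoencoder within reach can represent.

**Theorem 2.11.** *Let $\kappa<\sqrt2$ and $0<\varepsilon<1$. Let $X\sim\mathcal N(y,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_D^2$, and put $K=\lceil C(d+t)\rceil$. For every $d$-dimensional $\mathcal M$, with probability at least $1-e^{-t}$, whenever $X$ is within $\kappa$-reach of $p$,*
$$|X-p|^2\ge(1-\varepsilon)\sum_{i>K}\sigma_i^2.$$

The sum is the mean squared error of PCA with $K$ components.

*Proof.* We may assume $K<D$ and $\sigma_K>0$. Let $\Sigma'$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min(\sigma_i^2,\sigma_K^2)$. Write $X=Y+\xi'$, with $\xi'\sim\mathcal N(0,\Sigma')$ independent of $Y$. Apply Corollary 2.8 with parameters $1$ and $t+1$, conditionally on $Y$, and then concentration together with (3). With probability at least $1-e^{-t}$, this gives
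$$|X-p|^2\ge|\xi'|^2-C'\sigma_K^2k\ge(1-\varepsilon)\operatorname{tr}\Sigma'-C''\sigma_K^2k,$$
where $C'$ and $C''$ do not depend on $K$. Since $\operatorname{tr}\Sigma'=K\sigma_K^2+\sum_{i>K}\sigma_i^2$, it suffices to take $C=C''/(1-\varepsilon)$. ∎

One might expect $K$ to be $d+o(d)$, so that nonlinearity gains essentially nothing within reach. This is false.

**Theorem 2.12.** *There is an absolute constant $C_0$ with the following property. Let $D=d+m$ with $m\ge1$, and suppose that $\delta=C_0\sqrt{(m+t)/d}<1$. For every random vector $X\in\mathbb R^D$ and every $\eta>0$, there is a smooth decoder $f(z)=(z,\phi(z))$ such that, with probability at least $1-4e^{-t}$, the nearest point $p\in f(\mathbb R^d)$ to $X$ satisfies*
$$|X-p|\le\delta\eta,\qquad r_N(p)\ge\eta.$$

*Proof.* Put $\Lambda=23$ and $C_0=48\Lambda$. After rescaling we may assume $\eta=1/(4\Lambda)$. Choose $R>0$ with $\mathbb P(|X|>R)\le e^{-t}$. Let $h:\mathbb R^d\to\mathbb R^m$ have independent coordinates, each a smooth centered Gaussian field with covariance $e^{-|z-z'|^2/2}$. Take $\phi=Rh$. Then $\mathcal M=f(\mathbb R^d)$ is the zero set of $\Phi(z,b)=h(z)-b/R$.

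Fix $x=(z_0,b_0)$ with $|x|\le R$. Write $s_m$ for the $m$th singular value. Each of the following fails with probability at most $e^{-t}$ over $h$.

1. $|h(z_0)|\le\sqrt m+\sqrt{2t}$.
2. $s_m(Dh(z_0))\ge\sqrt d-\sqrt m-\sqrt{2t}$.
3. $|D^2h(z)[v,v']|\le\Lambda\sqrt d\,|v||v'|$ for all $z\in B(z_0,1)$ and all $v,v'$.

The first two are the standard bounds for Gaussian vectors and matrices (Davidson and Szarek, 2001, Theorem II.13), as $h(z_0)$ and $Dh(z_0)$ have independent standard normal entries. The third is proved in Appendix A.2.

Assume all three. Then $|\Phi(x)|\le3\sqrt{m+t}$ and $s_m(D\Phi(x))\ge\sqrt d/2$. By the third bound, $s_m(D\Phi)\ge\sqrt d/4$ on $B(x,\eta)$. Starting at $\gamma(0)=x$, follow the flow
$$\gamma'=-D\Phi(\gamma)^+\Phi(x),$$
where $+$ denotes the pseudoinverse. Inside $B(x,\eta)$ its speed is at most $12\sqrt{(m+t)/d}=\delta\eta<\eta$, so it exists up to time 1. Along it, $\Phi(\gamma(s))=(1-s)\Phi(x)$. Thus $\operatorname{dist}(x,\mathcal M)\le\delta\eta$.

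Let $p$ be a nearest point to $x$, and let $q\in\mathcal M$. If $|q-p|\le1/2$, Taylor's theorem gives
$$\tfrac14\sqrt d\,|P_p^\perp(q-p)|\le|D\Phi(p)(q-p)|\le\tfrac12\Lambda\sqrt d\,|q-p|^2,$$
so the quotient defining $r_N(p)$ is at least $\eta$. If $|q-p|>1/2$, the quotient is at least $|q-p|/2>\eta$. Hence $r_N(p)\ge\eta$, and the nearest point is unique by (2).

By Fubini's theorem, some fixed realization of $h$ succeeds for $X$ with probability at least $1-4e^{-t}$. ∎

For standard Gaussian data in large dimension $D$, the two theorems give a dichotomy, with an absolute constant $c>0$. If $d\ge(1-c)D$, all but a fraction $4e^{-cD}$ of the data can be brought within reach, with arbitrarily small error. If $d\le cD$, no manifold has more than a fraction $e^{-cD}$ of the data within reach with error below $\sqrt D/2$.

## 3 Examples

The following examples show why the hypotheses of Theorem 2.2 are needed. In all of them $y=q=0$ and $d=t=1$.

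### 3.1 Beyond the factor $\sqrt2$

Let $\xi$ be standard Gaussian in a subspace $\mathbb R^n$, and let $c_1,\dots,c_N$ be a 1-net of the ball of radius $2\sqrt n$ in that subspace. Take orthonormal vectors $e_0,\dots,e_N$ orthogonal to $\mathbb R^n$. Put $\rho=n^{1/4}$ and $p_i=c_i+\rho e_i$.

Let $\mathcal M$ consist of the parallel lines $p_i+\mathbb Re_0$. They are at least $\sqrt2\rho$ apart, so $r_N(p_i)\ge\rho/\sqrt2$. Truncating the lines and joining them far away gives a single curve with the same property. With probability tending to one as $n\to\infty$, the nearest point to $X$ is a point $p_i$ with $|\xi-c_i|\le1$, and
$$|X-p_i|^2\le\rho^2+1,\qquad\langle\xi,p_i\rangle=(1+o(1))n,\qquad|p_i|^2=(1+o(1))n.$$
So $X$ is within $\kappa$-reach of $p_i$ for any fixed $\kappa>\sqrt2$, and (4) fails for every constant $C$.

### 3.2 Tangential residuals

Keep the points $p_i$, but let $\mathcal M$ consist of the lines $c_i+\mathbb Re_i$. Seen from $p_i$, a point on another line has a tangential component of length $\rho$ and a normal component of some length $b$. Since $(\rho^2+b^2)/2b\ge\rho$, we get $r_N(p_i)\ge\rho$.

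The encoder that selects the same $p_i$ as before still violates (4). It passes the Euclidean test $|X-p_i|<\theta r_N(p_i)$ for every fixed $\theta>1$. Both radii of the ellipsoid $\{\|v\|_p<\sqrt2\,r_N(p)\}$ are therefore optimal.

### 3.3 Discrete noise

Round a standard Gaussian vector in $\mathbb R^D$ to a cubic lattice so fine that no point moves by more than $1/4$. The result is 2-concentrated. If $\mathcal M$ consists of the lines through the lattice parallel to one axis, then $X\in\mathcal M$ is within reach of itself. For large $D$, (4) fails with high probability. Part (b) thus needs some lower bound on $r_N$.

## 4 Related work

The reach is due to Federer (1959). The pointwise normal reach, the test and the regularizer are due to Hauschultz et al. (2022).

The closest statistical results assume global regularity of a manifold that carries the signal. Shen et al. (2025, Lemma D.2) estimate the distance from a noisy point to such a manifold when $\sigma\sqrt D$ is at most a small multiple of its reach. Yan et al. (2026) obtain a residual risk of order $\sigma^2d$, in our normalization, for networks of prescribed size trained on clean and noisy pairs, again with noise shorter than the reach. Fefferman et al. (2016) fit manifolds under bounds on volume and reach, and Fefferman et al. (2023) allow large isotropic noise under an additional exposedness condition. These works give finite-sample guarantees, which we do not. Theorem 2.2 instead concerns an arbitrary learned manifold, and replaces the global assumptions by one check at the reconstruction.

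For isotropic noise, the mean of $\langle\xi,p-y\rangle/\sigma^2$ is known as the degrees of freedom. Hansen and Sokol (2014) show that, for the projection onto a closed set, it equals the expected divergence plus a nonnegative singular term, and they leave open how to bound that term. Our result controls the whole correlation, but only on the event that the test is passed. Other self-supervised risk estimates use a known noise level (Soltanayev and Chun, 2018) or noise that is independent across coordinates (Xie et al., 2020). Theorem 2.10 requires neither.

Several classical ideas enter the proofs. For isolated points, Lemma 2.4 is a weak form of the packing bounds of Blichfeldt (1929) and Rankin (1955), which is where $\sqrt2$ comes from. Reducing covariance by a Gaussian tilt is familiar from Eldan (2020). Lemma 2.5 is in the spirit of concentration for maps into low-dimensional spaces (Gromov, 1999), and (4) has the form of the offset bounds of Liang et al. (2015). Bounding the reach of a zero set through its defining function, as in Theorem 2.12, is a known technique (see Platt and Sánchez Galán, 2025). The main theorem also has an analogue in coding theory, where a bounded-distance decoder that is overwhelmed by noise usually rejects the word instead of decoding it wrongly (McEliece and Swanson, 1986).

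## 5 Discussion

We asked what is gained by knowing that an observation is within reach. The answer is that its reconstruction is unlikely to have fitted the noise, whatever the rest of the manifold looks like. The same fact makes the test hard to pass: a model that reproduces many more than $d$ independent Gaussian directions must fail it almost always. This is a possible mechanism behind the CelebA finding of Hauschultz et al. Our constants are too large to settle that particular case.

The guarantees have three limitations. First, they bound the probability that an observation passes *and* is misrepresented, and they say nothing about observations that fail. Second, the manifold must be independent of the noise. A smooth curve through all training points passes the test on each of them, so $\mathcal L_\lambda$ has to be evaluated on held-out data. Third, they require the exact $r_N$ or a lower bound for it, whereas the sampling estimator of Hauschultz et al. is an upper bound. Appendix A.3 describes a setting in which that estimator suffices.

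We have not decided the endpoint $\kappa=\sqrt2$. Nor do we know whether the two regimes of Section 2.7 meet at a single critical compression ratio $D/d$.

## A Appendix

### A.1 Proof of Lemma 2.6

If $G\cap B(q,\rho)$ is nonempty, it lies in a ball of radius $2\rho$ centered in $G$. By induction it is covered by $m^i$ balls of radius $2^{1-i}\rho$ centered in $G$. Hence the covering numbers of $T=(G\cap B(q,\rho))\cup\{q\}$ satisfy
$$\int_0^\infty\sqrt{\log N(T,r)}\,dr\le C\rho\sqrt{1+\log m}.$$
The process $p\mapsto\langle\xi,p\rangle$ has sub-Gaussian increments with parameter $C\sigma|p-p'|$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-v^2}$, its oscillation on $T$ is at most $C\sigma$ times the sum of this integral and $v\operatorname{diam}T$. So for $s\ge1$, with probability at least $1-e^{-s}$,
$$\sup_{p\in G\cap B(q,\rho)}|\langle\xi,p-q\rangle|\le C_1\sigma\rho\sqrt{\log m+s},$$
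where $C_1$ is absolute.

Put $\ell=\log m+u+1$ and $\rho_j=2^{j+2}C_1\sigma\sqrt\ell/\varepsilon$. Apply the bound for every $j\ge0$, with $\rho=\rho_j$ and $s=u+j+1$. The failure probabilities sum to less than $e^{-u}$. Since $\sqrt{\ell+j}\le2^j\sqrt\ell$, the $j$th supremum is at most $\varepsilon\rho_j^2/4$.

Given $p\in G$, take the least $j$ with $|p-q|\le\rho_j$. If $j\ge1$, then $\varepsilon\rho_j^2/4\le\varepsilon|p-q|^2$. If $j=0$, the bound equals $4C_1^2\sigma^2\ell/\varepsilon$. ∎

### A.2 The second derivative of the random decoder

Each coordinate of $h$ has covariance $\mathbb E\cos\langle\omega,z-z'\rangle$ with $\omega\sim\mathcal N(0,I_d)$. By Hölder's inequality, its derivative along unit vectors $v_1,\dots,v_n$ has variance $\mathbb E\prod_i\langle\omega,v_i\rangle^2\le(2n-1)!!$.

Consider the centered Gaussian process
$$Z(z,v,v',u)=\langle u,D^2h(z_0+z)[v,v']\rangle,$$
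indexed by a product of four unit balls. Its variance is at most 3. As a map into $L^2$, it is $\sqrt{15}$-Lipschitz in $z$ and $\sqrt3$-Lipschitz in each other argument, hence 5-Lipschitz jointly. The index set lies in a ball of radius 2 in $\mathbb R^{3d+m}$, and $m\le d$. The Sudakov–Fernique comparison with a linear process therefore gives
$$\mathbb E\sup Z\le10\sqrt{3d+m}\le20\sqrt d.$$
By Gaussian concentration, $\mathbb P(\sup Z>\mathbb E\sup Z+r)\le e^{-r^2/6}$. Taking $r=\sqrt{6d}$ shows that $\sup Z\le23\sqrt d$ outside an event of probability $e^{-d}\le e^{-t}$. ∎

### A.3 Extending the results to the non-manifold setting

The proofs of Theorems 2.2, 2.10 and 2.11 use the geometry of $\mathcal M$ only through (2). They hold for any nonempty set with one subspace of dimension at most $d$ attached to each point, when $r_N$ is the infimum over that set. In Theorem 2.10 the integrand of $\mathcal L_\lambda$ must be measurable.

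In particular, $\mathcal M$ may be a finite sample of decoded points, with the ranges of the decoder's Jacobians as subspaces. Then $r_N$ is exactly the finite-sample estimator of Hauschultz et al. The guarantees therefore apply to this computable quantity, provided that the sample is chosen independently of the noise and the reconstruction is one of the sampled points.
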